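# A universal sensorless control law for saturated sinusoidal Permanent-Magnet Synchronous Motors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-speed sensorless control of Permanent-Magnet Synchronous Motors (PMSM) usually relies on rotor saliency and on a model of magnetic saturation. We show that in principle neither is necessary. We consider sinusoidal motors with an unknown smooth, uniformly convex energy function. The inertia, the smooth voltage drop and the smooth bounded load are also unknown. The torque is assumed to be a regular function of the current, up to a limit at which the demand is met with some margin.

A single control law, containing no motor data, then makes every such motor track its position and speed reference from any initial state, standstill included, with asymptotically minimal copper losses. The law briefly interrupts the current at regular intervals, and uses exact measurements with unbounded voltage and injection frequency. For a prescribed accuracy and bounded sets of motors and initial states, bounded voltage and frequency suffice and small measurement errors are tolerated. The key is a formula giving the speed from the current ripple, which is the same for all motors and stays regular where saliency vanishes.

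A simpler law keeps the velocity of any fully actuated electromechanical device arbitrarily small within its operating region, provided its windings are ohmic, it starts in equilibrium and its load stays feasible.

## I. Introduction

A sensorless PMSM drive measures only the stator currents. This is most difficult near standstill, where the back-emf no longer reveals the rotor position.

The usual remedy is to inject a high-frequency voltage and read the position in the incremental inductance [2]. Jebai, Malrait, Martin and Rouchon [1] justified this by averaging, for a motor described by an arbitrary energy function. Their analysis grew into a theory of virtual measurements [3]–[5]. Their method has two requirements: the inductance must effectively depend on the position (the saliency condition), and the energy function must be known. They identify it with the rotor locked, and report position errors of up to $70^\circ$ when saturation is ignored.

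Each requirement has been relaxed to some extent. The magnetic model can be obtained by dedicated commissioning tests [6], [7]. Saliency can be replaced by the rotor vibration caused by low-frequency injection [8]–[10]. Observers with convergence proofs exist for unsaturated motors, also with unknown resistance [11], [12], but they use known inductances and excitation conditions that fail at rest. The recent estimator [13] needs no parameters, but is analyzed for an unsaturated non-salient motor turning at nonzero speed. General output feedback theorems such as [14] assume the model is known. To our knowledge, no earlier result controls an unknown saturated PMSM at standstill.

This paper makes two contributions. The main one is a single law for all sinusoidal motors whose data are smooth, whose torque map is regular and whose load is feasible (Theorem 1). It achieves asymptotically what a position sensor and a perfect model would achieve, namely exact tracking with the least possible current. It is an existence result, in which exact convergence uses unbounded voltage and noiseless measurements. We also give finite-accuracy versions with bounded voltage and a small noise tolerance. The proof rests on an inequality showing that the inductance and the vibration response of the rotor cannot both lose their position dependence, as long as the torque responds to the current.

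The second contribution is a law of much lower order, which needs no rotational symmetry. It holds a fully actuated device with ohmic windings nearly at rest, starting from equilibrium and under a feasible load (Theorem 4).

Several tools are borrowed. The demodulation uses the Chen–Fliess expansion [15] and a standard argument on piecewise constant inputs, cf. [16]. Controlling an unknown plant by fast probing is an idea of Miller [17]. Running through larger and larger classes of plants is in the spirit of Mårtensson [18].

Section II introduces the model and states the main results. Section III determines what signal injection measures when nothing is known. Section IV builds the control laws. Section V treats general devices.

## II. An energy-based model of the unknown PMSM

### A. Notations

As in [1], $M_\theta$ is the rotation by $\theta$ and $\mathcal K:=M_{\pi/2}$. Vectors are written in the stator frame, and $i_{dq}:=M_{-\theta}i$. Vectors and matrices carry the Euclidean scalar product and norm. We write $x_+:=\max(x,0)$, $\operatorname{sat}_\gamma$ for the projection onto $[-\gamma,\gamma]$, and $\operatorname{sat}:=\operatorname{sat}_1$.

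### B. Energy-based model

We use the co-energy $W(i,\theta)=\mathcal W(M_{-\theta}i)$. Here $\mathcal W$ is the Legendre transform of the energy function of [1], plus the magnet term $\lambda i_d$. This form of $W$ is what "sinusoidal" means. The total flux and the torque are
$$\psi:=\nabla_iW,\qquad \tau:=\partial_\theta W=i^T\mathcal K\psi ,$$
and the motor obeys
$$\dot\psi=u-\rho(i,t),\qquad J\dot\omega=\tau-\tau_L(\theta,\omega,t),\qquad\dot\theta=\omega. \tag{1}$$
The factor $3/2$ and the number of pole pairs are absorbed in $J>0$ and $\tau_L$. The drop $\rho$ accounts for a drifting resistance and for any smooth inverter error.

Define
$$L:=\partial_i\psi,\qquad a:=\partial_\theta\psi=\nabla_i\tau=\mathcal K\psi-L\mathcal Ki,\qquad E:=\rho+\omega a. \tag{2}$$
The matrix $L$ is the incremental inductance, and $a$ is known as the auxiliary flux [19]. The electrical equation becomes
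$$L\frac{di}{dt}=u-E. \tag{3}$$

### C. Admissible drives

A *drive* consists of $\mathcal W,J,\rho,\tau_L$ and a reference $\theta^*(t)$. The torque it demands is $\tau^*:=J\ddot\theta^*+\tau_L$. The drive is *admissible* if the following hold for some current limit $I>0$.

**(A1) Smoothness.** The functions $\mathcal W,\rho,\tau_L,\theta^*$ are smooth, and $\nabla\mathcal W(0)=(\lambda,0)^T$ with $\lambda>0$. There is a constant $c\ge1$ such that:

- everywhere, the eigenvalues of $D^2\mathcal W$ lie in $[1/c,c]$ and $|\rho|\le c(1+|i|)$;
- for $|i|\le I$, the derivatives of orders $0$ to $8$ of $\mathcal W,\rho,\tau_L$ are bounded by $c$;
- the derivatives of orders $1$ to $3$ of $\theta^*$ are bounded by $c$.

**(A2) Regular torque map.** The vector $a$ does not vanish on the disc $|i|\le I$. On each circle $|i|=\text{const}$ in this disc, every critical point of $\tau$ is a maximum or a minimum over the whole circle.

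**(A3) Feasibility.** Let $\tau_-<0<\tau_+$ be the extreme torques on the disc. For all $(\theta,\omega,t)$, the demand $\tau^*$ lies in a fixed compact subset of $(\tau_-,\tau_+)$.

For a constant load and speed, (A3) is necessary even with a position sensor, up to the boundary case.

Assumption (A2) requires no saliency. It holds whenever
$$|i|\,|\partial_\theta L|<|a|\quad\text{on the disc}, \tag{4}$$
hence for every motor if $I$ is small. Indeed $\partial_ia=\partial_\theta L$, so along a circle $a$ turns more slowly than $i$. It makes no net turn since it does not vanish on the disc. The two vectors are therefore parallel exactly twice.

For an unsaturated motor, (A2) holds for all $I<\lambda/|L_d-L_q|$. The critical angles solve $2p\cos^2\varphi+\cos\varphi-p=0$ with $p=(L_d-L_q)|i|/\lambda$, and for $|p|<1$ exactly one root $\cos\varphi$ lies in $[-1,1]$. With the inductances of the interior magnet motor of [1], this limit is almost ten times the rated current.

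Let $i_{\min}(T)$ be the least modulus of a current producing the torque $T$. Let
$$\nu:=i-\frac{a^Ti}{|a|^2}\,a$$
be the part of the current orthogonal to $a$. Since $a\neq0$, the extrema of $\tau$ on a centered disc of radius at most $I$ are attained only on its boundary. They are continuous and strictly monotone functions of the radius, so $i_{\min}$ is continuous on $[\tau_-,\tau_+]$. By (A2),
$$\nu=0\ \Longrightarrow\ |i|=i_{\min}(\tau)\qquad\text{for }|i|\le I. \tag{5}$$
In particular, on the circle $|i|=I$ the vector $\nu$ vanishes only where $\tau=\tau_\pm$.

An admissible drive has *size at most $c$* if:

- (A1) holds with this $c$, both $J$ and $I$ lie in $[1/c,c]$, and $|a|\ge1/c$ on the disc;
- some compact interval $\mathcal T$ contains the $2/c$-neighborhoods of $0$ and of all values of $\tau^*$, and
$$|\nu|\ge1/c\quad\text{whenever } |i|=I \text{ and } \tau\in\mathcal T. \tag{6}$$

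By compactness, every admissible drive has size at most $c$ for all large $c$.

### D. Main results

A *sampled law* is a causal rule producing a piecewise constant voltage from samples of $i,\theta^*,\dot\theta^*,\ddot\theta^*$. It uses finitely many samples and switchings on each bounded interval. It is *robust* if its voltage and sampling rate are bounded and its stated properties persist under all current measurement errors below some positive level. The tracking errors are
$$\Delta_\theta:=\operatorname{dist}(\theta-\theta^*,2\pi\mathbb Z),\qquad\Delta_\omega:=|\omega-\dot\theta^*|.$$

**Theorem 1.**

*(a) There is one sampled law such that, for every admissible drive and every initial state, $|i(t)|\le I$ for all large $t$ and*
$$\Delta_\theta(t)\to0,\qquad\Delta_\omega(t)\to0,\qquad\int_t^{t+1}\Bigl||i|^2-i_{\min}(\tau^*)^2\Bigr|\to0 .$$
*This law uses exact measurements, and its voltage and sampling rate are unbounded as $t\to\infty$.*

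*(b) For every $c\ge1$ and $\delta>0$, there is a robust sampled law giving $\limsup(\Delta_\theta+\Delta_\omega)\le\delta$ for all drives of size at most $c$ with $|i(0)|,|\omega(0)|\le c$.*

Both laws bring the current close to zero for a short time once per unit of time. Speed control needs no such interruption, and its voltage bound does not depend on the speed accuracy.

**Theorem 2.** *For every $c\ge1$ and $\varepsilon>0$ there is a voltage $U$ with the following property. For every $\delta>0$ there is a robust sampled law, with $|u|\le U$ and injection amplitude at most $\delta$, such that all drives of size at most $c$ with $i(0)=0$ and $|\omega(0)|\le c$ satisfy*
$$|i(t)|<I\ \text{ for all } t,\qquad\limsup_{t\to\infty}\Delta_\omega\le\delta,\qquad\limsup_{t\to\infty}\int_t^{t+1}|\nu|^2\le\varepsilon .$$

## III. Model-free estimation by high-frequency voltage injection

### A. Signal injection and current demodulation

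In this subsection and the next we consider any smooth system
$$L(x)\frac{di}{dt}=u-E(x),\qquad\dot\xi=\Xi(x),\qquad x=(i,\xi),\quad i\in\mathbb R^m,$$
with $L$ invertible. For the PMSM, $m=2$ and $\xi=(\theta,\omega,t)$.

Let $X_j:=\partial/\partial i_j$ for $1\le j\le m$. Let $X_0:=\Xi\cdot\partial/\partial\xi$, which is the time derivative at frozen current. For a word $w=j_1\dots j_p$ in the letters $0,\dots,m$, put $X_w:=X_{j_1}\cdots X_{j_p}$ and $|w|:=p$. Define
$$Y_N:=\bigl(i,\ (X_wL)_{|w|<N},\ (X_wE)_{|w|<N}\bigr).$$
A quantity is a *virtual measurement of order $N$* if it is a function of $Y_N$, this function being the same for all systems under consideration.

We work in a region where $i$ is bounded and where $L,L^{-1},E,\Xi$ have bounded derivatives of orders $0$ to $N$. All constants depend on the system only through these bounds.

**Lemma 1.** *For every $m,N$ and $\eta>0$, there is a piecewise constant $s:[0,1]\to\mathbb R^m$ with $|s|\le\eta$ and the following property. Apply*
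$$u(t_0+h\sigma)=\overline u+s(\sigma),\qquad0\le\sigma\le1,$$
*with $\overline u$ constant and bounded, and suppose the state stays in the region. Then, for small $h$, a fixed number of current samples gives $Y_N(x(t_0))$ with error $O(h)$, by a formula independent of the system. This remains true under sample errors of size $h^{N+1}$.*

*Proof.* With $s_0:=1$ the system reads $\dot x=\sum_{j=0}^ms_jZ_j$, where
$$Z_j:=\sum_l(L^{-1})_{lj}X_l\quad(j\ge1),\qquad Z_0:=X_0+\sum_l\bigl(L^{-1}(\overline u-E)\bigr)_lX_l .$$
Repeated integration gives the Chen–Fliess expansion
$$i(t_0+h\sigma)=\sum_{|w|\le N}h^{|w|}S_w(\sigma)\,(Z_wi)(x(t_0))+O(h^{N+1}), \tag{7}$$
where $S_\emptyset:=1$ and $S_{wj}(\sigma):=\int_0^\sigma S_ws_j$.

Suppose the functions $S_w$, $|w|\le N$, are linearly independent. Then some sampling times $\sigma_p$ make the square matrix $(S_w(\sigma_p))$ invertible. Inverting it in (7) gives every $Z_wi$ with $|w|\le N$, with error $O(h)$. Moreover
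$$L^{-1}=(Z_1i,\dots,Z_mi),\qquad E=\overline u-LZ_0i,$$
$$X_j=\sum_lL_{lj}Z_l\quad(j\ge1),\qquad X_0=Z_0-\sum_l(Z_0i)_lX_l .$$
By induction on the word length, $Y_N$ is a polynomial in $\overline u$, these $Z_wi$, and $1/\det(Z_1i,\dots,Z_mi)$. It is thus obtained with error $O(h)$.

It remains to construct $s$. Let $\mathcal A$ be the algebra of noncommutative polynomials in $\ell_0,\dots,\ell_m$, truncated above degree $N$. Put $S:=\sum S_w\ell_w$, so that $S'=S\sum s_j\ell_j$ and $S$ is always invertible. We need the values of $S$ to span $\mathcal A$.

We let $s$ be either zero or $\eta$ times a coordinate vector. Then $\sum s_j\ell_j$ is one of $\zeta_0:=\ell_0$ and $\zeta_j:=\ell_0+\eta\ell_j$. The products of the $\zeta_j$, the empty product included, span $\mathcal A$.

Assume $s$ is built on $[0,\sigma_*]$ with $\sigma_*<1$, and that a nonzero linear form vanishes on $S([0,\sigma_*])$. Continuations of $s$ ending before time $1$ reach all the points
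$$S(\sigma_*)e^{t_1\zeta_{j_1}}\cdots e^{t_p\zeta_{j_p}},\qquad t_l\ge0,\quad\sum t_l<1-\sigma_* .$$
If the form vanished at all of them, differentiating once in each $t_l$ at zero would show that it vanishes on $S(\sigma_*)\mathcal A=\mathcal A$. Hence some continuation enlarges the span. After finitely many steps the span is $\mathcal A$, and we extend $s$ by zero. ∎

### B. Imposing the current derivative

Let $r$ be a desired value of $di/dt$, given as a function of $Y_N$ and of known Lipschitz signals. Assume this function is bounded and Lipschitz on a uniform neighborhood of the values its arguments take in the region.

We repeat the injection with period $h$, taking
$$\overline u:=\widehat E+\widehat L\,\widehat r, \tag{8}$$
where hats denote the estimates from the previous period. We take $\overline u:=0$ in the first period and whenever the formula is undefined. We always clip $\overline u$ to a ball whose radius exceeds by $1$ a bound of $|E+Lr|$ on the region.

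**Lemma 2.** *If $\eta$ and then $h$ are chosen small enough, then from the second period on, and as long as the state has not left the region,*
$$\Bigl|\frac{di}{dt}-r\Bigr|\le1. \tag{9}$$

*Proof.* The voltage is bounded, so Lemma 1 applies and $Y_N$ varies by $O(h)$ over two periods. Hence (8) equals $E+Lr+O(h)$ throughout the period in which it is used, and the clipping is inactive. Therefore $di/dt-r=L^{-1}(s+O(h))$. ∎

### C. Estimation of speed, flux and position

We return to the PMSM. Write $z:=(\tau-\tau_L)/J$ for the acceleration and put $b:=a/J$.

**Theorem 3.** *Wherever $a\ne0$, the speed $\omega$ is a virtual measurement of order $4$, and $z,b,J,\psi,\tau,\tau_L,\rho$ are virtual measurements of order at most $6$. The formulas are rational. For drives of size at most $c$ and $|i|\le I$, all their divisors are bounded below in terms of $c$.*

*Proof.* Here $X_0=\omega\partial_\theta+z\partial_\omega+\partial_t$ and $X_jz=a_j/J$. Hence $X_jX_0-X_0X_j=(a_j/J)\partial_\omega$. Applying this to $E=\rho+\omega a$ shows that $(X_jX_0-X_0X_j)E$ is the $j$th column of
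$$B:=\frac{aa^T}{J}.$$
So $B$, which describes the back-emf due to rotor vibration, is a virtual measurement of order $3$. The unknown drop $\rho$ has disappeared.

Both $L$ and $B$ have the form $G(i,\theta)=M_\theta G_0(M_{-\theta}i)M_{-\theta}$. Any such matrix satisfies
$$\partial_\theta G=\mathcal KG-G\mathcal K-\sum_j(\mathcal Ki)_jX_jG .$$
With $\Sigma:=(L,B)$, the derivative $\partial_\theta\Sigma$ is therefore a virtual measurement of order $4$. Since $\Sigma$ depends only on $(i,\theta)$, we have $X_0\Sigma=\omega\,\partial_\theta\Sigma$. Consequently
$$\omega=\frac{\langle X_0\Sigma,\partial_\theta\Sigma\rangle}{|\partial_\theta\Sigma|^2}, \tag{10}$$
provided the denominator is not zero.

To bound the denominator, notice that $a(i,\theta)=M_\theta a_0(M_{-\theta}i)$ and $\partial_ia=\partial_\theta L$. This gives
$$\partial_\theta a=\mathcal Ka-(\partial_\theta L)\mathcal Ki .$$
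As $\mathcal Ka$ is orthogonal to $a$, we also have $J(\mathcal Ka)^T(\partial_\theta B)a=|a|^2(\mathcal Ka)^T\partial_\theta a$. Combining the two relations yields
$$|a|^2=J\,\frac{(\mathcal Ka)^T(\partial_\theta B)a}{|a|^2}+(\mathcal Ka)^T(\partial_\theta L)\mathcal Ki\ \le\ J|\partial_\theta B|+|a|\,|i|\,|\partial_\theta L| . \tag{11}$$
Thus $|\partial_\theta\Sigma|\ge|a|^2/(J+|a||i|)$, and (10) holds on the open set $a\ne0$.

Differentiating (10) gives $z=X_0\omega$ at order $5$ and $b=\nabla_iz$ at order $6$. The other quantities follow from (1) and (2):
$$J=\frac{\operatorname{tr}B}{|b|^2},\qquad\psi=-\mathcal K(Jb+L\mathcal Ki),\qquad\tau=i^T\mathcal K\psi,$$
$$\tau_L=\tau-Jz,\qquad\rho=E-\omega Jb .$$
The only divisors are $|\partial_\theta\Sigma|^2$ and $|b|^2$, and $|b|\ge c^{-2}$. ∎

The saliency condition of [1] corresponds to $\partial_\theta L\neq0$. Inequality (11) shows that $B$ takes over wherever this condition fails.

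The position is obtained at small current, since by (A1)
$$\bigl|\psi-\lambda(\cos\theta,\sin\theta)^T\bigr|\le c|i| . \tag{12}$$

### D. What cannot be estimated

Two examples delimit Theorem 3. Both start from the round motor $\mathcal W=\frac12|i_{dq}|^2+\lambda i_d$, for which $a$ depends only on $\theta$.

*The order $4$ is optimal for the speed.* Take $\tau_L=0$ and a state with $i=0$, $\theta=0$, $t=0$, $\omega=\omega_0$. Let $\rho=Ri-\omega_0a(\omega_0t)$. Then $E$ vanishes along the trajectory of $X_0$ through this state. Moreover $L$ and $X_jE$ are constant for $j\ge1$, and $X_jX_0E$ is the $j$th column of $B$. Hence $Y_3$ does not depend on $\omega_0$.

*The position cannot be found under permanent load.* Let $\mathcal C$ be a compact subset of the half-plane $i_q>0$. Choose a smooth compactly supported $\chi$, odd in $i_q$, equal to $0$ near the origin and to $1$ near $\mathcal C$. Put
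$$\mathcal W_\vartheta(i_{dq}):=\mathcal W\bigl(M_{\vartheta\chi(i_{dq})}i_{dq}\bigr).$$
For small $\vartheta$ this motor satisfies (A1), (4) and the mirror symmetry assumed in [1]. Near $\mathcal C$ we have $\mathcal W_\vartheta\circ M_{-\vartheta}=\mathcal W$. Under a constant load, the new motor at angle $\theta+\vartheta$ therefore draws the same currents as the round motor at angle $\theta$. This holds for every voltage, as long as $i_{dq}$ stays in $\mathcal C$. It is the reason for the current interruptions in Theorem 1.

## IV. Control without a model

### A. Acceleration loop

Given a desired acceleration $\alpha(t)$, we impose
$$r:=-\kappa\operatorname{sat}\bigl(k(z-\alpha)\bigr)\frac{b}{|b|^2}-\mu\nu . \tag{13}$$
The first term corrects the torque. The second moves the current along a curve of constant torque, towards smaller modulus. Since $\nu=i-(b^Ti)b/|b|^2$, Theorem 3 and Lemma 2 implement (13) with $N=6$, in any region where $|i|\le I$ and $\omega$ is bounded.

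**Lemma 3.** *Given $c,\Gamma\ge1$, there is $C\ge1$ with the following property. Let $\kappa\ge C$, $\mu\ge C\kappa$ and $k\ge c^2$. Consider a drive of size at most $c$ on a time interval starting at $t_0$. Assume that $|i(t_0)|<I$ and $\tau(t_0)\in\mathcal T$. Assume also that, until the current first leaves the disc, (9) holds for (13) and*
$$|\omega|\le\Gamma,\qquad|\dot\alpha|\le\Gamma,\qquad|\alpha-\ddot\theta^*|\le c^{-2}.$$
*Then on this interval:*

1. $|i|<I$;
2. $|z-\alpha|\le1/k$ *for* $t\ge t_0+C/\kappa$;
3. $\int|\nu|^2\le C\kappa/\mu$ *over every subinterval of length at most* $1$.

*Proof.* Put $y:=z-\alpha$ and argue up to the first time at which $|i|=I$. Until then $|y|\le C_1$, where $C_1$ depends only on $c$. We have
$$\dot z=b^T\frac{di}{dt}+X_0z,\qquad\frac{\dot\tau}{J}=b^T\frac{di}{dt}+\frac{\omega\,\partial_\theta\tau}{J}.$$
Since $b^T\nu=0$, it follows that
$$\dot y=-\kappa\operatorname{sat}(ky)+O(1),\qquad\frac{\dot\tau}J=-\kappa\operatorname{sat}(ky)+O(1), \tag{14}$$
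with constants depending only on $c$ and $\Gamma$. Take $\kappa$ larger than twice these constants. Then $|y|$ decreases at rate at least $\kappa/2$ whenever $|y|\ge1/k$, which gives the second claim.

Next, $Jy=\tau-(J\alpha+\tau_L)$, and $J\alpha+\tau_L$ lies in $\mathcal T$ at distance at least $1/c$ from its endpoints. If $\tau\ge\max\mathcal T$, then $y\ge c^{-2}\ge1/k$, so $\dot\tau<0$ by (14). The lower endpoint is symmetric. Hence $\tau$ stays in $\mathcal T$.

Finally, $i^T\nu=|\nu|^2$ gives
$$\frac{d}{dt}\frac{|i|^2}2\le-\mu|\nu|^2+I(c^2\kappa+1). \tag{15}$$
Suppose $|i|$ reaches $I$. By (6), $|\nu|\ge1/(2c)$ just before this time. For $\mu\ge C\kappa$ with $C$ large, (15) shows that $|i|$ is then decreasing, a contradiction. This proves the first claim, and integrating (15) proves the third. ∎

### B. Speed control: proof of Theorem 2

Use (13) with
$$\alpha:=\ddot\theta^*-c^{-2}\operatorname{sat}(\omega-\dot\theta^*).$$
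After the first injection period $i=O(h)$, so the initial conditions of Lemma 3 hold. While $|i|\le I$, we have $|y|\le C_1$, the derivative $\dot\alpha$ is bounded in terms of $c$, and almost everywhere
$$\dot\Delta_\omega\le-c^{-2}\min(\Delta_\omega,1)+|y| . \tag{16}$$

Choose $\Gamma$ larger than $3c+C_1$ and than the bound on $\dot\alpha$. With $C$ from Lemma 3, choose $\kappa=2C$, then $\mu=C\kappa/\min(\varepsilon,1)$, then any $k>c^2/\min(\delta,1)$.

As long as $|\omega|\le\Gamma$, Lemma 3 gives $|i|<I$, and $|y|\le1/k$ for $t\ge1$. By (16), $\Delta_\omega$ never exceeds $2c+C_1$. So $|\omega|$ never reaches $\Gamma$, and these estimates hold for all time. Now (16) gives $\limsup\Delta_\omega\le c^2/k\le\delta$, and the third claim of Lemma 3 gives the bound on $\nu$.

Since $|r|\le c^2\kappa+c\mu$, the voltage bound does not depend on $k$. The amplitude $\eta\le\min(\delta,1)$ and the period $h$ are chosen last, by Lemma 2. ∎

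### C. One cycle of position control

**Lemma 4.** *Let $c,\Gamma\ge1$, $0<\delta<1$ and $\gamma:=1/(10c^2)$. There is a robust sampled law on $[0,1]$, whose voltage is bounded whatever drive it is connected to, with the following property. Every drive of size at most $c$ with $|i(0)|,|\omega(0)|\le\Gamma$ satisfies*
$$\Delta_\omega(1)\le(\Delta_\omega(0)-\gamma)_++\delta, \tag{17}$$
$$\Delta_\theta(1)\le(\Delta_\theta(0)-\gamma)_++\Delta_\omega(0)+\delta, \tag{18}$$
$$\max_{[0,1]}\Delta_\omega\le11\Delta_\omega(0)+10\Delta_\theta(0)+\delta. \tag{19}$$
*Moreover $|i|\le\max(|i(0)|,I)$ on $[0,1]$, and on $[\delta,1]$*
$$|i|\le I,\qquad|\dot\omega-\ddot\theta^*|\le10\gamma+\delta,\qquad\int_\delta^1|\nu|^2\le\delta. \tag{20}$$

*Proof.* Let $\varepsilon>0$ be small. All constants in $O(\cdot)$ depend only on $c$ and $\Gamma$. The cycle has three phases.

*Interruption.* On $[0,\varepsilon]$ apply $u=-\Lambda i$, sampled and held, and clipped at $\Lambda(\Gamma+2)$. While $|i|\le\Gamma+1$, assumption (A1) and (2) show that $\dot\omega$, $\omega$ and $E$ are $O(1)$. For given $\Lambda$, fast sampling and small measurement errors ensure $|u+\Lambda i|\le1$. Then (3) gives
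$$\frac{d|i|}{dt}\le-\frac\Lambda c|i|+O(1).$$
For $\Lambda$ large, $|i|$ never exceeds $\max(|i(0)|,\varepsilon)$, and $|i(\varepsilon)|\le\varepsilon$.

*Measurement.* Run one injection period with $\overline u=0$, ending at $t_0:=\varepsilon+h$. For small $h$ the current remains $O(\varepsilon)$. Theorem 3 then gives $\omega$ and $\psi$ with error $O(\varepsilon)$. By (12) and $\lambda=|a(0,\theta)|\ge1/c$, the argument of $\psi$ gives $\theta$ with error $O(\varepsilon)$.

We thus have estimates $\widehat e_\omega$ of $(\omega-\dot\theta^*)(0)$ and $\widehat e_\theta\in(-\pi,\pi]$ of $(\theta-\theta^*)(0)$ modulo $2\pi$, both accurate to $O(\varepsilon)$. Define
$$g_\omega:=-\operatorname{sat}_\gamma\widehat e_\omega,\qquad g_\theta:=-\operatorname{sat}_\gamma\widehat e_\theta,\qquad g(t):=6g_\theta-2g_\omega+(6g_\omega-12g_\theta)t .$$
Then
$$\int_0^1g=g_\omega,\qquad\int_0^1(1-t)g=g_\theta,\qquad\max_{[0,1]}|g|\le10\max(|g_\omega|,|g_\theta|)\le c^{-2}.$$

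*Correction.* On $[t_0,1]$ apply (13) with $\alpha:=\ddot\theta^*+g$. The current and the torque are $O(\varepsilon)$ at $t_0$, and $\omega$ and $\dot\alpha$ are $O(1)$ while $|i|\le I$. So Lemma 3 applies. Choose its gains so that in addition $\kappa$, $k$ and $\mu/\kappa$ exceed $1/\varepsilon$. Then choose $\eta$ and $h$ small enough for Lemma 2 and for the measurement phase.

We obtain $|i|<I$ on $[t_0,1]$ and $\int_{t_0}^1|\nu|^2=O(\varepsilon)$. We also obtain $|\dot\omega-\alpha|\le\varepsilon$, except on an initial interval of length $O(\varepsilon)$ where this difference is $O(1)$. Hence
$$\int_0^1|\dot\omega-\ddot\theta^*-g|=O(\varepsilon).$$
Integrating once and twice gives
$$(\omega-\dot\theta^*)(1)=\widehat e_\omega+g_\omega+O(\varepsilon),$$
$$(\theta-\theta^*)(1)=\widehat e_\theta+g_\theta+(\omega-\dot\theta^*)(0)+O(\varepsilon)\pmod{2\pi}.$$
Since $|x-\operatorname{sat}_\gamma x|=(|x|-\gamma)_+$, these are (17) and (18) with $O(\varepsilon)$ in place of $\delta$. Likewise (19) follows from $\Delta_\omega(t)\le\Delta_\omega(0)+\max|g|+O(\varepsilon)$. Taking $\varepsilon$ small proves all the claims. The voltage is clipped in every phase, so it is bounded for any drive. ∎

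All the bounds defining the size are uniform in time, so Lemma 4 applies on any unit interval.

### D. Position control: proof of Theorem 1

*Part (b).* Repeat the law of Lemma 4 with $\Gamma=3c$ and an accuracy $\delta'\le\gamma/4$. By induction, (17) and (20) give $\Delta_\omega(j)\le2c$ and $|i(j)|\le c$ at all integers $j$. So the lemma applies to every cycle.

By (17), eventually $\Delta_\omega(j)\le\delta'$. By (18), eventually $\Delta_\theta(j)\le2\delta'$. Then (19) gives $\Delta_\omega\le32\delta'$, hence $\Delta_\theta\le34\delta'$, at all large times. It suffices to take $66\delta'\le\delta$.

*Part (a).* We first need a bound that holds even when the tuning is inadequate. For a drive of size at most $c$, (A1) gives
$$|i|\le c(|\psi|+\lambda),\qquad|\psi|\le\lambda+c|i|,$$
$$|\dot\psi|\le|u|+c(1+|i|),\qquad J|\dot\omega|\le|i||\psi|+c .$$
By Gronwall's lemma, solutions exist for all time under locally bounded voltage. Furthermore $|i(t)|$ and $|\omega(t)|$ are bounded in terms of $c$, $t$, their initial values and $\sup_{[0,t]}|u|$.

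For $j=1,2,\dots$, use on $[j-1,j]$ the law of Lemma 4 with
$$c_j:=\sqrt j,\qquad\gamma_j=\frac1{10j},\qquad\delta_j:=2^{-j},$$
and with $\Gamma_j$ chosen recursively. The voltage bounds of the earlier cycles are already fixed. So we can take $\Gamma_j\ge1$ to bound $|i(j-1)|$ and $|\omega(j-1)|$ for all drives of size at most $c_j$ with $|i(0)|,|\omega(0)|\le j$. This defines one law, with no reference to any particular drive.

Now fix an admissible drive and an initial state. Lemma 4 applies to cycle $j$ for all large $j$.

We use an elementary fact. If $x_j\ge0$ and $x_j\le(x_{j-1}-\gamma_j)_++C2^{-j}$ for all large $j$, then eventually $x_j\le C2^{-j}$. Indeed $\sum\gamma_j=\infty$, so $x_{j-1}\le\gamma_j$ for arbitrarily large $j$. For such a $j$ we get $x_j\le C2^{-j}\le\gamma_{j+1}$, and induction concludes.

Apply this fact to (17) with $C=1$, then to (18) with $C=3$. Both errors tend to zero at integer times, and by (19) at all times. By (20), $|i(j)|\le I$ for all large $j$. The bound $|i|\le\max(|i(j)|,I)$ on $[j,j+1]$ then gives $|i(t)|\le I$ for all large $t$.

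It remains to treat the losses. The function $|i|^2-i_{\min}(\tau)^2$ of $i_{dq}$ is nonnegative and continuous on the disc. By (5) it vanishes where $\nu=0$. By compactness, for each $\varepsilon>0$ it is at most $\varepsilon+C_\varepsilon|\nu|^2$. By (20), its integral over cycle $j$ tends to zero.

Also by (20), $|\tau-\tau^*|=J|\dot\omega-\ddot\theta^*|\le J(10\gamma_j+\delta_j)$, except on an interval of length $\delta_j$. Since $i_{\min}$ is bounded and uniformly continuous, the integral of $|i_{\min}(\tau)^2-i_{\min}(\tau^*)^2|$ over cycle $j$ also tends to zero. Every unit interval is covered by two cycles, which ends the proof. ∎

## V. Holding an arbitrary electromechanical device

### A. Principle

If the aim is only to stay at rest and the windings are ohmic, order $2$ is enough and rotational symmetry is not needed. Consider $m$ windings, mechanical coordinates $q\in\mathbb R^n$ with velocity $v$, and any smooth co-energy $W(i,q)$:
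$$\frac d{dt}\nabla_iW=u-Ri,\qquad\mathcal M\dot v=F(i,q)+f(q,v,t),\qquad F:=\nabla_qW .$$
The function $W$, the smooth load $f$, and the constant matrices $R$ and $\mathcal M=\mathcal M^T>0$ are all unknown. This covers motors with space harmonics and magnetic bearings.

Put $L:=\partial_i\nabla_iW$ and $A:=\partial_q\nabla_iW$. Then (3) holds with $E=Ri+Av$, and the energy function imposes the reciprocity relation $\partial_iF=A^T$. With $\xi=(q,v,t)$ and $z:=\dot v$, differentiation gives
$$R=\partial_iE-X_0L,\qquad X_0E=Az+O(|v|^2).$$
For any chosen bias current $i_0$, the expression
$$r:=-k\bigl(X_0E+E-Ri\bigr)-\mu(i-i_0) \tag{21}$$
is therefore a virtual measurement of order $2$.

By reciprocity, $Az$ is the gradient of $\frac12z^T\mathcal Mz$ with respect to $i$. So (21) is a Jacobian-transpose law, as in robotics [20], except that the device itself computes the transpose.

### B. Result

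Let $\mathcal Q\subset\mathbb R^n$ be open and let $D$ be the ball $|i-i_0|\le I$. Let $\Pi$ be the orthogonal projector onto the range of $A$, and put $\nu:=(\mathrm{Id}-\Pi)(i-i_0)$. We assume that for some $\beta>0$, and for $i\in D$, $q\in\mathcal Q$, $|v|\le1$, $t\ge0$:

**(B1)** The derivatives of $W$ of orders $1$ to $4$ and those of $f$ of orders $0$ to $2$ are bounded. Moreover $L\ge\beta\,\mathrm{Id}$ and $A^TA\ge\beta\,\mathrm{Id}$ (full actuation).

**(B2)** If $|i-i_0|=I$ and $|F(i,q)+f(q,0,t)|\le\beta$, then $|\nu|\ge\beta$.

Assumption (B2) is the analogue of (6). It says that a current at the limit which balances the load can be moved inside $D$ without changing the force.

**Theorem 4.** *Assume (B1) and (B2). Let the device start in equilibrium, $v=z=0$, with $q\in\mathcal Q$ and $i$ in the interior of $D$. There is a constant $C$ such that, for all large $\mu$ and then all large $k$, the law (21) implemented by Lemma 2 gives*
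$$i\in D,\qquad|v|+|\dot v|\le\frac{C\mu}k,\qquad\int_0^t|\nu|^2\le\frac{C(1+t)}\mu$$
*as long as $q$ stays in $\mathcal Q$.*

*Proof.* The change of coordinates $q\mapsto\mathcal M^{1/2}q$ preserves (21) and $\nu$. So we may take $\mathcal M=\mathrm{Id}$, after decreasing $\beta$. Let $\mu\ge1$, $k\ge\mu^2$ and $h\le1/k$. The constants below do not depend on these three numbers. The first injection period changes the state by $O(h)$.

Put $y:=z+v$. Argue on the maximal interval on which $q\in\mathcal Q$, $i\in D$ and $|y|\le k^{-1/2}$. Since $\dot v=-v+y$ and $v(0)=0$, we have $|v|\le\sup|y|$, hence $k|v|^2\le1$. After the first period, (9) and (21) give
$$\frac{di}{dt}=-kAy-\mu(i-i_0)+O(1),\qquad\dot y=A^T\frac{di}{dt}+O(1). \tag{22}$$
Thus $\dot y=-kA^TAy+O(\mu)$. It follows that $y$, $v$ and $z$ are $O(\mu/k)$, and that $di/dt=O(\mu)$. For large $k$, $|y|$ never reaches $k^{-1/2}$.

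To confine the current, put $A^\sharp:=A(A^TA)^{-1}$ and $p:=i-i_0-A^\sharp y$. We have $A^\sharp A^T=\Pi$ and $\dot A^\sharp y=O(\mu^2/k)=O(1)$. So (22) yields
$$\dot p=(\mathrm{Id}-\Pi)\frac{di}{dt}+O(1)=-\mu\nu+O(1).$$
As $A^\sharp y$ is orthogonal to $\nu$,
$$\frac d{dt}\frac{|p|^2}2\le-\mu|\nu|^2+O(1). \tag{23}$$

By (B1), $F$ and $\nu$ are uniformly Lipschitz in $i$. By (B2), there is then $\beta'>0$ such that $|\nu|\ge\beta/2$ whenever
$$I-2\beta'\le|i-i_0|\le I\quad\text{and}\quad|F(i,q)+f(q,0,t)|\le\beta/2 .$$
Decrease $\beta'$ so that $|i(0)-i_0|<I-2\beta'$.

Fix $\mu$ so large that the right side of (23) is negative when $|\nu|\ge\beta/2$. For large $k$ we have $|A^\sharp y|<\beta'/2$ and $|F+f(q,0,t)|=O(|z|+|v|)\le\beta/2$. So $|p|$ cannot cross the level $I-\beta'$, and $i$ stays in the interior of $D$. The maximal interval can therefore end only when $q$ leaves $\mathcal Q$. Integrating (23) gives the last estimate. ∎

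For a rotating machine satisfying the assumptions at all angles, $\mathcal Q=\mathbb R$ and the conclusion holds for all time.

The theorem bounds the velocity and allows a slow creep. The position itself cannot be assigned in this generality: if $W=\frac12i^2+iq$ and the load is constant, the currents do not depend on $q$.

## VI. Conclusion

Under (A1)–(A3), the existence of an energy function and its rotational symmetry are enough for sensorless control of a PMSM. Neither saliency nor knowledge of this function is needed for speed, flux, torque or minimal losses. Under load a saturation model supplies the origin of the angle, and short current interruptions can supply it instead.

These results establish what is possible in principle, and no experiment is reported. The PMSM laws use virtual measurements of order six, and the noise level guaranteed by our proof is only $h^7$. The holding law is much lighter, with 13 samples per period for two windings and a guaranteed noise level $h^3$. Eddy currents, hysteresis, dry friction and discontinuous dead-time models are not covered, and Theorems 1–3 exclude space harmonics.

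## References

[1] A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Sensorless position estimation of Permanent-Magnet Synchronous Motors using a saturation model," arXiv:1207.5743, 2012.

[2] P. Jansen and R. Lorenz, "Transducerless position and velocity estimation in induction and salient AC machines," *IEEE Trans. Ind. Appl.*, vol. 31, pp. 240–247, 1995.

[3] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, "Adding virtual measurements by signal injection," *American Control Conference*, 2016, arXiv:1510.00338.

[4] B. Yi, R. Ortega, H. Siguerdidjane, J. E. Machado and W. Zhang, "On generation of virtual outputs via signal injection: Application to observer design for electromechanical systems," arXiv:1807.10178.

[5] D. Surroop, P. Combes, P. Martin and P. Rouchon, "Third-order virtual measurements with signal injection," *IEEE Conference on Decision and Control*, 2019.

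[6] P. Combes, F. Malrait, P. Martin and P. Rouchon, "Obtaining the current-flux relations of the saturated PMSM by signal injection," arXiv:1705.04605.

[7] M. Hinkkanen, P. Pescetto, E. Mölsä, S. E. Saarakkala, G. Pellegrino and R. Bojoi, "Sensorless self-commissioning of synchronous reluctance motors at standstill without rotor locking," *IEEE Trans. Ind. Appl.*, vol. 53, pp. 2120–2129, 2017.

[8] T. Kereszty, V.-M. Leppänen and J. Luomi, "Sensorless control of surface magnet synchronous motors at low speeds using low-frequency signal injection," *IECON*, 2003.

[9] D. Basic, F. Malrait and P. Rouchon, "Current controller for low-frequency signal injection and rotor flux position tracking at low speeds," *IEEE Trans. Ind. Electron.*, vol. 58, pp. 4010–4022, 2011.

[10] M. Koteich, A. Maloum, G. Duc and G. Sandou, "Permanent magnet synchronous drives observability analysis for motion-sensorless control," arXiv:1601.06130.

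[11] R. Ortega, B. Yi, S. Vukosavić, K. Nam and J. Choi, "A globally exponentially stable position observer for interior permanent magnet synchronous motors," arXiv:1905.00833.

[12] A. Bosso, A. Tilli and C. Conficoni, "A robust sensorless controller-observer strategy for PMSMs with unknown resistance and mechanical model," arXiv:2002.01823.

[13] F. Zhou, Y. Shen, X. Wang, Z. Yin, Y. Zhang, Y. Qu and H. Zhao, "Temporal regression-based model-free sensorless control of permanent magnet synchronous motor," arXiv:2609.29290, 2026.

[14] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[15] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[16] Y. Wang and E. D. Sontag, "On two definitions of observation spaces," *Systems & Control Letters*, vol. 13, 1989.

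[17] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[18] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[19] A. Varatharajan, *Generalized Sensorless and Advanced Control of Synchronous Reluctance Machines*, Ph.D. thesis, Politecnico di Torino, 2021.

[20] W. A. Wolovich and H. Elliott, "A computational technique for inverse kinematics," *IEEE Conference on Decision and Control*, 1984.
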